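\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\boldsymbol{\chi}}
\newcommand{\hX}{\hat{\boldsymbol{\chi}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
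\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\oH}{\bar{\mathbf{H}}}
\newcommand{\od}{\bar{\mathbf{d}}}
\newcommand{\oy}{\bar{\mathbf{y}}}
\newcommand{\Jr}{\mathcal{J}_r}

\begin{document}

\title{A Simpler Proof of the Compatibility Theorem for the Iterated Invariant Extended Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goffin, Barrau, Bonnabel, Br\"uls and Sacr\'e proved that if the estimate of their Iterated Invariant Extended Kalman Filter (IterIEKF) is compatible with a noise-free left-invariant measurement, then it remains so after a further update, noisy or not. We give a simpler proof under the same hypotheses. When the error is expressed through a square root of the prior covariance, the noise-free output becomes a constant function, and the update evaluates this function. No power series and no auxiliary lemma are needed. Differentiating the same function yields the companion result for the adapted iterated filter on Lie groups, previously proved with a Lie subalgebra and a series of nested brackets. On $SO(3)$ and $SE_2(3)$, the computation also bounds how far one noisy IterIEKF update can move an approximately known output, in terms of its prior covariance and the last normalized innovation.
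\end{abstract}

\section{Introduction}

A linear Kalman filter that knows a linear function of the state exactly keeps this knowledge when it processes another measurement. With nonlinear functions, the Extended Kalman Filter (EKF) generally does not, even when its update is iterated~\cite{bell}. Its correction follows a tangent to the constraint set, and thus leaves the set.

Invariant filtering~\cite{iekf} restores the property for suitable constraints on Lie groups. This was shown for the invariant EKF (IEKF) in~\cite{chauchat17,barrau20}; see~\cite{goffin23} for noise-free pseudo-measurements and~\cite{chauchat22} for smoothing. Goffin \emph{et al.}~\cite{goffin} then introduced the iterated IEKF (IterIEKF). Their main result, \cite[Theorem~2]{goffin}, says that its update preserves compatibility with noise-free information of the form $\oy=\X\od$. They also extended it to an adapted version of the iterated EKF on Lie groups (LG-IterEKF) of~\cite{bourmaud}. The theorem has since been used in robotics, where the constraint sets are interpreted through stabilizer subgroups~\cite{santana1,santana2}.

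In this note, we obtain the theorem and its extension from one observation. If the prior $(\hX,\bL\bL^T)$ is compatible with $\oy=\X\od$, then
\[
\bu\mapsto\hX\exp_G(\bL\bu)\od
\]
is a constant function. For both filters, the condition required of the updated state concerns a value of this function, and the condition required of the updated covariance follows from the vanishing of its derivative.

The closest proof, and the simplest we know of, is that of~\cite{goffin}. It expands the matrix exponential in series, an argument that \cite{goffin23} traces to~\cite{chauchat17}. That proof is already short for the IterIEKF, and our saving there is accordingly modest: a chain of auxiliary statements is replaced by one derivative. For the LG-IterEKF, the whole Lie-algebraic part of the proof disappears. The tools themselves are not new. Differentiating along a one-parameter subgroup is the textbook way of finding the Lie algebra of a stabilizer. Square roots of covariances are classical, and the noise-free gain built from them is due to~\cite{goffin23}. The idea that corrections are confined to the directions of prior uncertainty underlies~\cite{chauchat17,barrau20,goffin23,goffin}.

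Section~\ref{sec:filter} recalls the filter. Section~\ref{sec:theory} gives the proofs and compares them with the original ones. Section~\ref{sec:crane} derives a bound for approximately known outputs on $SO(3)$ and $SE_2(3)$. Results of~\cite{goffin} are numbered as in its technical-note version, which differs from the first arXiv version.

\section{The Iterated Invariant EKF}\label{sec:filter}

Only one update is involved, so we omit time indices and mark updated quantities with a superscript $+$. As in~\cite{goffin}, we work with the left-invariant filter.

\subsection{The invariant framework}

Let $G\subset GL_N(\reals)$ be a matrix Lie group of dimension $n$, with its Lie algebra identified with $\reals^n$. The exponential $\exp_G:\reals^n\to G$ is smooth, maps $\zero$ to $\bI$, and satisfies
\begin{equation}\label{eq:group}
\exp_G((t+s)\bxi)=\exp_G(t\bxi)\exp_G(s\bxi),\quad s,t\in\reals.
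\end{equation}
Its right Jacobian $\Jr$ is defined by
\begin{equation}\label{eq:Jr}
\exp_G(\bxi+\bdelta)=\exp_G(\bxi)\exp_G\big(\Jr(\bxi)\bdelta+\mathcal O(\|\bdelta\|^2)\big).
\end{equation}

An estimate is a pair $(\hX,\bP)$, with $\hX\in G$ and $\bP$ a possibly singular covariance matrix. It represents the belief $\X=\hX\exp_G(\bxi)$, $\bxi\sim\mathcal N(\zero,\bP)$. We fix any factorization $\bP=\bL\bL^T$.

A measurement has the form $\by=\X\bd+\bn$, with $\bd\in\reals^N$ known and $\bn\sim\mathcal N(\zero,\bN)$. The Jacobian $\bH$ associated with $\bd$ is defined by
\begin{equation}\label{eq:H}
\exp_G(\bxi)\bd=\bd+\bH\bxi+\mathcal O(\|\bxi\|^2).
\end{equation}
We write $\oH$ for the Jacobian associated with a second vector~$\od$.

\subsection{The IterIEKF equations}

From $\bxi^0=\zero$, Algorithms~1 and~2 of~\cite{goffin} compute
\begin{subequations}\label{eq:loop}
\begin{align}
\bH^i&=\exp_G(\bxi^i)\bH\Jr(\bxi^i),\label{eq:Hi}\\
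\bz^i&=\hX^{-1}\by-\exp_G(\bxi^i)\bd+\bH^i\bxi^i,\label{eq:zi}\\
\bxi^{i+1}&=\bK^i\bz^i,
\end{align}
\end{subequations}
with the respective gains
\begin{equation}\label{eq:gain}
\bK^i=
\begin{cases}
\bL\,(\bH^i\bL)^T(\bS^i)^{-1}&\text{(noisy)},\\
\bL\,(\bH^i\bL)^\dagger&\text{(noise-free)}.
\end{cases}
\end{equation}
Here $\dagger$ is the Moore--Penrose pseudo-inverse, and
\[
\bS^i=\bH^i\bP(\bH^i)^T+\hat\bN,\qquad \hat\bN=\hX^{-1}\bN\hX^{-T}.
\]
The noisy gain is the usual $\bP(\bH^i)^T(\bS^i)^{-1}$, which presupposes that $\bS^i$ is invertible.

Let $j\ge0$ be the index of the last pass through~\eqref{eq:loop}, under any stopping rule, and let $\bxi^+=\bK^j\bz^j$. The filter returns
\begin{equation}\label{eq:update}
\hX^+=\hX\exp_G(\bxi^+),\qquad \bP^+=(\bI-\bK^0\bH)\bP.
\end{equation}
Note that $\bH^0=\bH$, and that $j=0$ gives the IEKF.

\section{Theoretical properties of the IterIEKF}\label{sec:theory}

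We use the notion of compatibility of~\cite[Definition~2]{goffin}.

\begin{definition}\label{def:comp}
An estimate $(\hX,\bP)$ is \emph{compatible} with the noise-free information $\oy=\X\od$ if
\[
\hX\od=\oy\qquad\text{and}\qquad\oH\bP\oH^T=\zero.
\]
\end{definition}

\subsection{Compatibility with the current measurement}

The following result explains how the second condition arises. We recall it with its original argument~\cite{goffin23,goffin}. It is not used in the proof of the main theorem.

\begin{theorem}[{\cite[Theorem~1]{goffin}}]\label{thm:ric}
An IterIEKF update with the noise-free gain yields $\bH\bP^+\bH^T=\zero$.
\end{theorem}

\begin{proof}
With $\bA=\bH^i\bL$, we have
\begin{equation}\label{eq:pinv}
\bH^i(\bI-\bK^i\bH^i)\bP=(\bA-\bA\bA^\dagger\bA)\bL^T=\zero.
\end{equation}
For $i=0$, this reads $\bH\bP^+=\zero$.
\end{proof}

\subsection{Preservation of the compatibility property}

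We now prove the main theorem directly from the definitions.

\begin{theorem}[{\cite[Theorem~2]{goffin}}]\label{thm:main}
Let $(\hX,\bP)$ be compatible with $\oy=\X\od$. Update it by the IterIEKF with any measurement $\by=\X\bd+\bn$, using either gain in~\eqref{eq:gain} and any number of iterations. Then $(\hX^+,\bP^+)$ is compatible with $\oy=\X\od$.
\end{theorem}

\begin{proof}
Since $(\oH\bL)(\oH\bL)^T=\zero$, we have $\oH\bL=\zero$. Let $\varphi(\bu)=\hX\exp_G(\bL\bu)\od$. By~\eqref{eq:group} and~\eqref{eq:H}, for all $t$ and $\bu$,
\begin{equation}\label{eq:key}
\frac{d}{dt}\varphi(t\bu)=\hX\exp_G(t\bL\bu)\,\oH\bL\bu.
\end{equation}
This vanishes, so $\varphi$ is constant, equal to $\varphi(\zero)=\oy$. Both gains begin with $\bL$, so $\bxi^+=\bL\bu^+$ for some $\bu^+$. Hence
\begin{align*}
\hX^+\od&=\varphi(\bu^+)=\oy,\\
\bP^+\oH^T&=(\bI-\bK^0\bH)\bL(\oH\bL)^T=\zero.\qedhere
\end{align*}
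\end{proof}

Convergence of the iterations is not required. If $\bxi^+$ is instead taken to be their limit, the proof is unchanged, because the column space of $\bL$ is closed.

The global compatibility of~\cite[Proposition~3]{goffin} needs no separate proof. If $\bu\sim\mathcal N(\zero,\bI)$, then $\bL\bu\sim\mathcal N(\zero,\bP)$. Thus $\varphi\equiv\oy$ says that a compatible belief satisfies $\X\od=\oy$ almost surely.

\paragraph*{Illustration on $SO(3)$}
Let $\od\neq\zero$ be a vector in the body frame whose image $\oy$ in the inertial frame is known. Here $\oH\bxi=\bxi\times\od$, so $\oH\bL=\zero$ means that all columns of $\bL$ are parallel to $\od$. Every $\exp_G(\bL\bu)$ is then a rotation about $\od$. The new measurement only selects its angle, on which $\varphi$ does not depend.

\subsection{Extending the proof to the iterated EKF on Lie groups}

The adapted LG-IterEKF~\cite[Algorithm~3]{goffin} replaces \eqref{eq:Hi} and~\eqref{eq:zi} with
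\begin{align*}
\bH^i&=\hX\exp_G(\bxi^i)\bH\Jr(\bxi^i),\\
\bz^i&=\by-\hX\exp_G(\bxi^i)\bd+\bH^i\bxi^i.
\end{align*}
It is stated there with the noise-free gain. We also allow the noisy gain, with $\bN$ in place of $\hat\bN$. The state is updated as in~\eqref{eq:update}, but the covariance becomes
\begin{equation}\label{eq:LG}
\bP^+=\bJ(\bI-\bK^j\bH^j)\bP\bJ^T,\qquad\bJ=\Jr(\bxi^+).
\end{equation}
The factor $\bJ$ is what called for Lie brackets in~\cite{goffin}. We handle it by differentiating a constant.

\begin{corollary}[{\cite[Corollary~1]{goffin}}]\label{cor:LG}
Theorem~\ref{thm:main} holds for the adapted LG-IterEKF. So does Theorem~\ref{thm:ric}, provided the iteration is at a fixed point, that is, $\bxi^+=\bxi^j$.
\end{corollary}

\begin{proof}
The constant function $\varphi$ depends only on the prior and on $\od$, and the gains still begin with $\bL$. So again $\bxi^+=\bL\bu^+$ and $\hX^+\od=\varphi(\bu^+)=\oy$. By~\eqref{eq:Jr} and~\eqref{eq:H},
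\begin{equation}\label{eq:der}
\zero=\varphi'(\bu^+)=\hX^+\oH\bJ\bL.
\end{equation}
As $\hX^+$ is invertible, $\oH\bJ\bL=\zero$, and therefore
\[
\bP^+\oH^T=\bJ(\bI-\bK^j\bH^j)\bL(\oH\bJ\bL)^T=\zero.
\]

For the second claim, $\bH^j=\hX^+\bH\bJ$ at a fixed point. Then \eqref{eq:pinv} with $i=j$ gives $\hX^+\bH\bP^+=\zero$, so $\bH\bP^+=\zero$.
\end{proof}

The fixed-point condition is implicit in~\cite{goffin}, whose proof evaluates the last output Jacobian and $\bJ$ at the same iterate. Preservation of compatibility does not require it.

\subsection{Comparison with the original proofs}

Both approaches use the positive semidefiniteness of $\bP$ and the form of the gain. For Theorem~\ref{thm:main}, the proof in~\cite{goffin} also goes through the following steps.
\begin{enumerate}
\item The exponential series gives an explicit formula for $\oH$ in terms of Lie algebra matrices.
\item An induction on matrix powers, and the series again, show that the exponential of an element of $\ker\oH$ fixes $\od$ (Proposition~2, point~1, and Lemma~1 there).
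\item The image of each gain is included in that of $\bP$. For the noise-free gain, this relies on $\bL$ and $\bL\bL^T$ having the same image.
\end{enumerate}
For the LG-IterEKF, it adds the following.
\begin{enumerate}
\setcounter{enumi}{3}
\item The space $\ker\oH$ is closed under the Lie bracket (Proposition~2, point~2).
\item The right Jacobian is expanded as an infinite series of nested brackets, and step~4 is applied to every term.
\item Another inclusion of images transfers the conclusion to~\eqref{eq:LG}.
\end{enumerate}
Here, \eqref{eq:key} replaces steps 1 and 2. Step~3 is unnecessary because we keep the factor $\bL$ throughout. Equation~\eqref{eq:der} replaces steps 4 to 6. In particular, the formula for the differential of the exponential, which is the one substantial outside result in the original argument, is no longer needed. The matrices $\oH$ and $\Jr$ enter only through their definitions as derivatives.

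\section{Application to approximately known outputs}\label{sec:crane}

It is remarked informally in~\cite{goffin} that the preservation property should hold approximately when the earlier measurement has low noise. Identity~\eqref{eq:key} does not assume compatibility, so integrating it gives a quantitative statement. We do so for $SO(3)$ and for the group $SE_2(3)$ of extended poses
\[
\X=\begin{bmatrix}\bR&\bv&\bp\\ \zero&1&0\\ \zero&0&1\end{bmatrix},
\quad \bR\in SO(3),\quad\bv,\bp\in\reals^3.
\]
Norms are Euclidean, and $\preceq$ is the positive semidefinite order.

\begin{proposition}\label{prop:bound}
Let $G$ be $SO(3)$ or $SE_2(3)$, let $(\hX,\bP)$ be any estimate, and let $\sigma$ be the square root of the largest eigenvalue of $\oH\bP\oH^T$. An IterIEKF update with the noisy gain satisfies
\[
\|\hX^+\od-\hX\od\|\le\sigma\rho,\qquad
\oH\bP^+\oH^T\preceq\oH\bP\oH^T,
\]
where $\rho=\big((\bz^j)^T(\bS^j)^{-1}\bz^j\big)^{1/2}$ is the normalized innovation of the last iteration.
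\end{proposition}

\begin{proof}
Elements of $SO(3)$ preserve norms. On $SE_2(3)$, the last two entries of $\exp_G(\bxi)\od$ are constant, so the last two rows of $\oH$ vanish. A group element then acts on $\oH\bxi$ through its rotation block alone. In both cases, the right side of~\eqref{eq:key} has norm $\|\oH\bL\bu\|\le\sigma\|\bu\|$. Integrating over $t\in[0,1]$ gives $\|\varphi(\bu)-\varphi(\zero)\|\le\sigma\|\bu\|$.

Let $\bA=\bH^j\bL$ and $\bu^+=\bA^T(\bS^j)^{-1}\bz^j$, so that $\bxi^+=\bL\bu^+$. Since $\bA\bA^T\preceq\bS^j$, we have $\|\bu^+\|\le\rho$, which proves the first inequality. The second follows from
\[
\bP-\bP^+=\bP\bH^T(\bS^0)^{-1}\bH\bP\succeq\zero.\qedhere
\]
\end{proof}

Consider the crane of~\cite[Section~IV]{goffin}, with cable length $\ell$ and $\od=[\,0\;\,0\;\,\ell\;\,0\;\,1\,]^T$. The first three entries of $\X\od$ give the attachment point of the cable, and the other two are dropped. The constraint is processed with a small noise covariance $\varepsilon^2\bI_3$, which is unchanged by rotation, so $\hat\bN=\varepsilon^2\bI_3$. This update turns $\bB=\oH\bP\oH^T$ into $\bB-\bB(\bB+\varepsilon^2\bI_3)^{-1}\bB$. Each eigenvalue $\lambda$ of $\bB$ becomes $\varepsilon^2\lambda/(\lambda+\varepsilon^2)\le\varepsilon^2$.

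By Proposition~\ref{prop:bound}, whose proof is unaffected by dropping these rows, each further noisy update made before the next propagation moves the estimated attachment point by at most $\varepsilon\rho$. For the value $\varepsilon^2=10^{-5}\,\mathrm{m}^2$ used in~\cite{goffin}, this is at most $3.2\rho$ millimeters. The factor $\rho$ can be computed online. We do not bound it in advance, and it may be large.

\section{Conclusion}

We reproved the compatibility theorem of~\cite{goffin} under its original hypotheses, by noting that a compatible prior makes the noise-free output constant in square-root coordinates. The same function gives global compatibility and, by differentiation, the preservation result for the adapted LG-IterEKF, without series or Lie brackets. On $SO(3)$ and $SE_2(3)$, the argument also bounds the effect of a noisy IterIEKF update on an approximately known output. Whether the Gauss--Newton iterations reach the set defined by a \emph{new} noise-free measurement is a separate question. It is not part of the theorem, and we have not addressed it.

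\begin{thebibliography}{10}

\bibitem{bell}
B.~M. Bell and F.~W. Cathey, ``The iterated Kalman filter update as a Gauss-Newton method,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~2, pp.~294--297, 1993.

\bibitem{iekf}
A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp.~1797--1812, 2017.

\bibitem{chauchat17}
P.~Chauchat, A.~Barrau, and S.~Bonnabel, ``Kalman filtering with a class of geometric state equality constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017, pp.~2581--2586.

\bibitem{barrau20}
A.~Barrau and S.~Bonnabel, ``Extended Kalman filtering with nonlinear equality constraints: A geometric approach,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~6, pp.~2325--2338, 2020.

\bibitem{goffin23}
S.~Goffin, S.~Bonnabel, O.~Br\"uls, and P.~Sacr\'e, ``Invariant Kalman filtering with noise-free pseudo-measurements,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023; arXiv:2404.10687.

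\bibitem{chauchat22}
P.~Chauchat, S.~Bonnabel, and A.~Barrau, ``Invariant smoothing with low process noise,'' arXiv:2204.05256, 2022.

\bibitem{goffin}
S.~Goffin, A.~Barrau, S.~Bonnabel, O.~Br\"uls, and P.~Sacr\'e, ``Iterated invariant extended Kalman filter (IterIEKF),'' \emph{IEEE Trans. Autom. Control}, vol.~71, no.~5, pp.~3380--3387, 2026; arXiv:2404.10665.

\bibitem{bourmaud}
G.~Bourmaud, R.~M\'egret, A.~Giremus, and Y.~Berthoumieu, ``From intrinsic optimization to iterated extended Kalman filtering on Lie groups,'' \emph{J. Math. Imaging Vis.}, vol.~55, pp.~284--303, 2016.

\bibitem{santana1}
H.~M.~S. Santana, J.~C.~V. Soares, S.~Goffin, Y.~Nistic\`o, S.~Bonnabel, C.~Semini, and M.~A. Meggiolaro, ``Iterated invariant EKF for quadruped robot odometry,'' arXiv:2604.15449, 2026.

\bibitem{santana2}
H.~M.~S. Santana, J.~C.~V. Soares, and M.~A. Meggiolaro, ``Iterated invariant EKF for 3D landmark-aided inertial navigation,'' arXiv:2607.00145, 2026.

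\end{thebibliography}

\end{document}
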